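# Design-Adaptive Minimax Posterior Contraction for Multiclass Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a finite random series prior for the ordered multinomial probit, unordered multinomial probit and multinomial logistic models with a functional covariate. Its basis is computed from the observed curves, and its coefficients are conditionally normal. For coefficient functions of Hölder smoothness $\alpha>1/2$, we determine the minimax rate for the class probabilities separately for each covariate distribution that is bounded in $L_1$ or Gaussian. The posterior attains this rate without logarithmic loss, and without knowledge of $\alpha$ or of the distribution. For $\alpha\le1/2$ the contraction rate has an additional term $n^{-\alpha}\log^4n$, whose power of $n$ is unavoidable when $\alpha<1/2$. For every $\alpha>0$ the rate is at most of order $n^{-\alpha/(2\alpha+1)}$, and it is polynomially faster if the $L_2$-norm of the covariate has a finite second moment. Sobolev classes are also covered.

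## 1. Introduction

Generalized linear models with a curve as the covariate are a standard tool for classifying functional data. Building on the random series priors of Shen and Ghosal (2015), Li and Ghosal (2018) analyzed three multinomial models of this kind. For coefficient functions of smoothness $\alpha$ and covariates bounded in $L_1$, they obtained the posterior contraction rate $n^{-\alpha/(2\alpha+1)}(\log n)^{\alpha/(2\alpha+1)+(1-t_2)/2}$, where $t_2\in[0,1]$ depends on the prior. Kalogridis (2023) obtained the same power of $n$ for penalized estimators in binary regression with covariates bounded in $L_2$.

Faster rates are known when the distribution of the covariate, or design, is taken into account. Crambes, Kneip and Sarda (2009) derived such rates for smoothing splines in the linear model. Cai and Yuan (2012) found the minimax prediction rate for a coefficient function in a reproducing kernel Hilbert space, assuming polynomial decay of the eigenvalues of an operator formed from the kernel and the covariance. Lian et al. (2016) attained this rate with a posterior distribution in the linear model. Du and Wang (2014) and Wu, Luo and Zhang (2026) attained it with penalized likelihood estimators in generalized linear models. These sharp results use a Hilbert space structure and an eigenvalue condition.

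Here we ask for the best rate at each individual design. Let $G$ be the distribution of the covariate $X$, write $\langle x,\beta\rangle=\int_0^1x(t)\beta(t)\,dt$, and let $\mathcal B$ be a smoothness ball. Define
$$
W_J(G)=\inf_{U}\,\sup_{\beta\in\mathcal B}\,\inf_{u\in U}\|\langle\cdot,\beta\rangle-u\|_{L_2(G)},\qquad r_n^2(G)=\min_{J\ge1}\Big\{W_J^2(G)+\frac Jn\Big\},\tag{1.1}
$$
where $U$ ranges over subspaces of $L_2(G)$ of dimension at most $J$. Thus $W_J(G)$ is a Kolmogorov width.

We show that $r_n(G)$ is the minimax rate for the class probabilities, and that a single prior attains it. This holds in all three models, for Hölder balls with $\alpha>1/2$ and Sobolev balls with $\alpha\ge1$. It holds for every design allowed by Li and Ghosal (2018), and also for Gaussian designs. No eigenvalue condition is imposed.

For Hölder smoothness $\alpha\le1/2$ we obtain $r_n(G)+n^{-\alpha}\log^4n$, which still improves their rate. When $\alpha<1/2$, no procedure can reduce the second term to $o(n^{-\alpha})$ uniformly over designs. We do not determine whether its logarithmic factor is needed. Our prior differs from that of Li and Ghosal (2018), and we show that a change is necessary. We do not study the cost of computing the basis.

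Several ideas come from earlier work. Priors that depend on the design go back to Zellner (1986). Cancelling a normalizing constant through the prior on the dimension is due to Gao, van der Vaart and Zhou (2020), who used a Gaussian likelihood. Summing square roots of prior masses follows Walker, Lijoi and Prünster (2007) and Ghosal and van der Vaart (2007). To these we add a precision matrix weighted by leverages, which allows the Brascamp–Lieb inequality to control the flat tails of the link function.

Widths describe the minimax risk of Gaussian mean estimation over orthosymmetric quadratically convex sets (Donoho, Liu and MacGibbon, 1990). Related results for more general sets, with logarithmic losses, were given by Javanmard and Zhang (2012), Juditsky and Nemirovski (2018) and Neykov (2025). A Hölder ball leads to an arbitrary linear image of a cube, for which we prove a packing bound with absolute constants. That argument is in the spirit of Lewis (1978), Milman and Pisier (1986) and Ball (1991).

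Section 2 sets out the models, and Section 3 constructs the prior. Section 4 proves the contraction theorem. Section 5 contains the lower bounds, and Section 6 evaluates the rate in examples.

## 2. Model

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $n\ge2$, $X\in L_1[0,1]$ and $Y\in\{1,\dots,K\}$. The vector of class probabilities is
$$
\pi(x)=H(\eta,\gamma),\qquad \eta=\langle x,\beta\rangle\in\mathbb R^q .
$$
Here $\beta$ has $q$ components and $\gamma\in\mathbb R^\nu$ contains the free cut-points, if there are any. True values carry the subscript $0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\ell(v)=\min(1,|v|^2)$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### 2.1 Ordered Multinomial Probit Model

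Here $q=1$, $\nu=K-2$ and $\gamma=(\gamma_2,\dots,\gamma_{K-1})$, with $0=\gamma_1<\gamma_2<\dots<\gamma_{K-1}$. The link is determined by
$$
H_1+\dots+H_k=\Phi(\gamma_k-\eta),\qquad k=1,\dots,K-1 .
$$

### 2.2 Unordered Multinomial Probit Model

Here $q=K-1$ and $\nu=0$, and we put $\eta_K=0$. The response is the index of the largest of $K$ independent $\mathrm N(\eta_k,1)$ variables, so
$$
H_k(\eta)=\int\phi(t-\eta_k)\prod_{j\ne k}\Phi(t-\eta_j)\,dt .
$$

### 2.3 Multinomial Logistic Model

Again $q=K-1$, $\nu=0$ and $\eta_K=0$, and now $H_k(\eta)=e^{\eta_k}/\sum_{j=1}^Ke^{\eta_j}$.

### 2.4 Common Properties

**Lemma 1.** *The following hold in each of the three models.*

*(a) $H$ is Lipschitz in $(\eta,\gamma)$, with a constant depending only on $K$.*

*(b) There is an injective $C^1$ map $F:\mathbb R^q\to\mathbb R^q$ with $|F(\eta)-F(\eta')|\le|H(\eta,\gamma)-H(\eta',\gamma')|$. Its Jacobian $\dot F(\eta)$ is symmetric, with eigenvalues at least $c_0e^{-C_0|\eta|^2}$, where $c_0,C_0>0$ depend only on $K$.*

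*(c) For all $\eta,\eta_0$ and all $\gamma$ in a fixed neighborhood of $\gamma_0$, the Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}\big(H(\eta_0,\gamma_0),H(\eta,\gamma)\big)\lesssim|\eta-\eta_0|^2+|\gamma-\gamma_0|^2 .
$$

*(d) If $|\eta_0|\le B$, then $|H(\eta,\gamma)-H(\eta_0,\gamma_0)|^2\gtrsim\ell(\eta-\eta_0)+\ell(\gamma-\gamma_0)$, with a constant depending on $B$, $K$ and $\gamma_0$.*

*Proof.* In the ordered model (a) is clear, and (b) holds with $F=1-H_1=\Phi$. In the other models take $F=(H_1,\dots,H_{K-1})$. For $k\ne j$ put $a_{kj}=-\partial H_k/\partial\eta_j$. This equals $H_kH_j$ in the logistic model and
$$
\int\phi(t-\eta_k)\phi(t-\eta_j)\prod_{r\ne k,j}\Phi(t-\eta_r)\,dt
$$
in the probit model. In both cases $c_0e^{-C_0|\eta|^2}\le a_{kj}=a_{jk}\le1$; for the probit lower bound, integrate over $[0,1]$ only. The link is invariant under a common shift of $\eta_1,\dots,\eta_K$. Hence, with $v_K=0$,
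$$
v^T\dot Fv=\sum_{k<j\le K}a_{kj}(v_k-v_j)^2\ge|v|^2\min_{k\ne j}a_{kj}.
$$
A map with positive definite Jacobian is strictly monotone and therefore injective. This proves (a) and (b).

For (c), the score has mean zero, so by Taylor's theorem it suffices to bound the Hessian of each $-\log H_k$ from above. In the logistic model this Hessian is $\dot F$. If $g(\eta)$ is minus the logarithm of the $\mathrm N(\eta,I)$ probability of a fixed set, then $|\eta|^2/2-g(\eta)$ is a log-Laplace transform and so is convex. This settles the unordered probit model and the two extreme categories of the ordered model.

For the other categories, consider $g(a,b)=-\log\{\Phi(b)-\Phi(a)\}$, which is convex by Prékopa's theorem. The preceding argument gives $g_{aa}+2g_{ab}+g_{bb}\le1$. Log-concavity of $\phi$ gives $\Phi(b)-\Phi(a)\ge(b-a)\{\phi(a)\phi(b)\}^{1/2}$, so
$$
|g_{ab}|=\frac{\phi(a)\phi(b)}{\{\Phi(b)-\Phi(a)\}^2}\le(b-a)^{-2}.
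$$
The trace of the Hessian is therefore at most $1+2(b-a)^{-2}$, which is bounded near $\gamma_0$.

For (d), let $v$ be the unit vector in the direction of $\eta-\eta_0$. Then
$$
v^T\{F(\eta)-F(\eta_0)\}=\int_0^{|\eta-\eta_0|}v^T\dot F(\eta_0+tv)v\,dt\gtrsim\min(1,|\eta-\eta_0|).
$$
In the ordered model, the same argument applied to $\Phi(\gamma_k-\eta)$ bounds $\ell(\gamma_k-\eta-\gamma_{0k}+\eta_0)$. The triangle inequality completes the proof. ∎

## 3. Finite Random Series Prior

### 3.1 Basis Functions

Fix an orthogonal wavelet basis $\{\zeta_{lj}:l\ge1,\ 1\le j\le N_l\}$ of $L_2[0,1]$ as in Cohen, Daubechies and Vial (1993). The scaling functions are included in the first level, $N_l\asymp2^l$, and we normalize so that $\|\zeta_{lj}\|_2^2=2^{-l}$. We use the standard bound and its dual, valid for $1\le p\le\infty$:
$$
\Big\|\sum_jb_j\zeta_{lj}\Big\|_p\lesssim2^{-l/p}\|b\|_{\ell_p},\qquad\big\|(\langle x,\zeta_{lj}\rangle)_j\big\|_{\ell_p}\lesssim2^{-l(1-1/p)}\|x\|_p.\tag{3.1}
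$$
Writing $\beta=\sum b_{lj}\zeta_{lj}$, define
$$
\mathcal H_\alpha=\{\beta:|b_{lj}|\le2^{-l\alpha}\text{ for all }l,j\},\qquad\mathcal S_\alpha=\Big\{\beta:\sum2^{l(2\alpha-1)}b_{lj}^2\le1\Big\}.
$$
When $\alpha>0$ is below the regularity of the wavelets, these are the unit balls of the Hölder–Zygmund and Sobolev spaces of order $\alpha$, under equivalent norms.

Let $\mathcal V$ be the span of the levels $l\le l_n=\lceil\log_2n\rceil$, and let $N=\dim\mathcal V\asymp n$. On $\mathcal V$ define two Hilbert norms by
$$
\|\beta\|_*^2=\sum l^6b_{lj}^2,\qquad\|\beta\|_n^2=\sum_{i=1}^n\langle X_i,\beta\rangle^2+\|\beta\|_*^2 .
$$
By (3.1) and the Cauchy–Schwarz inequality, $\|\beta\|_\infty\lesssim\|\beta\|_*$. For vector-valued functions, squared norms are summed over the components.

For $1\le J\le N$, the empirical width of a ball $\mathcal B$ is
$$
\widehat W_J(\mathcal B)=\min_{V\subset\mathcal V,\ \dim V=J}\ \max_{\beta\in\mathcal B\cap\mathcal V}\ \min_{v\in V}\|\beta-v\|_n .
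$$
For odd $J$, let $\alpha_J$ be the smallest $\alpha\ge0$ with $\widehat W_J^2(\mathcal H_\alpha)\le J$. It exists because the width is continuous in $\alpha$ and tends to zero as $\alpha\to\infty$. Let $V_J$ be a measurably chosen minimizing subspace for $\mathcal H_{\alpha_J}$. For even $J$, define $V_J$ in the same way from the balls $\mathcal S_\alpha$. Note that $V_N=\mathcal V$.

The balls decrease with $\alpha$. Therefore, for any Hölder ball and odd $J$, or any Sobolev ball and even $J$,
$$
\widehat W_J^2(\mathcal B)\le J\quad\Longrightarrow\quad\max_{\beta\in\mathcal B\cap\mathcal V}\,\min_{v\in V_J}\|\beta-v\|_n^2\le J.\tag{3.2}
$$
One subspace for each dimension thus serves all values of $\alpha$, and no prior on $\alpha$ is needed.

### 3.2 Prior on the Dimension and the Coefficients

Given $J$, let $\psi_1,\dots,\psi_J$ be a basis of $V_J$ that is orthonormal for $\|\cdot\|_n$. Put $\beta=\Theta^T\psi$ with $\Theta\in\mathbb R^{J\times q}$. Let $Z_i=(\langle X_i,\psi_j\rangle)_{j\le J}$, so that $\eta_i=\langle X_i,\beta\rangle=\Theta^TZ_i$. If $\Omega$ is the Gram matrix of the basis for $\|\cdot\|_*$, then
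$$
\sum_{i=1}^nZ_iZ_i^T+\Omega=I_J.\tag{3.3}
$$
The leverages $h_i=|Z_i|^2$ are at most one. Define $Q_J=\sum_ih_iZ_iZ_i^T+\Omega$, so that $0\prec Q_J\preceq I_J$, and
$$
\operatorname{pen}(J,\Theta)=J+\operatorname{tr}(\Theta^TQ_J\Theta)=J+\sum_ih_i|\eta_i|^2+\|\beta\|_*^2.
$$
The prior $\Pi$ is the normalization of the finite measure
$$
\mu(J,d\Theta,d\gamma)=\exp\{-D\operatorname{pen}(J,\Theta)\}\,d\Theta\,\Pi_\gamma(d\gamma),\qquad J=1,\dots,N.\tag{3.4}
$$
Given $J$, the columns of $\Theta$ are independent $\mathrm N_J(0,(2DQ_J)^{-1})$ vectors. The prior uses the covariates but not the responses. The posterior $\Pi_n$ is obtained from the ordinary likelihood $\prod_i\pi_{Y_i}(X_i)$. We assume the following throughout.

**(P1)** $D$ is fixed and at least $D_0$, a constant depending only on $K$ that is determined in the proof of Theorem 1.

**(P2)** If $\nu>0$, then $\Pi_\gamma$ has a finite moment of order $\nu+1$ and a bounded density that is continuous and positive at $\gamma_0$.

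The normal prior on log-increments of the cut-points used by Li and Ghosal (2018) satisfies (P2).

## 4. Posterior Contraction Rate

We use the same metric as Li and Ghosal (2018), given by $d^2(\pi,\pi_0)=\mathrm E_X|\pi(X)-\pi_0(X)|^2$. We also write $\|\beta\|_G^2=\mathrm E_X|\langle X,\beta\rangle|^2$.

Fix $\delta\in(0,1)$. "With high probability" means with probability at least $1-\delta$, and $\delta$ is subdivided when finitely many such events are intersected. Constants may depend on $\delta$, $K$, $D$, $\Pi_\gamma$, $\gamma_0$, the wavelets, and the numbers $B,L,R,\alpha$ in the hypotheses. They do not otherwise depend on $n$, $G$ or $\beta_0$.

### 4.1 An Oracle Inequality

We first treat the covariates as fixed. Put $\eta_{0i}=\langle X_i,\beta_0\rangle$ and $S=\sum_i|\pi(X_i)-\pi_0(X_i)|^2$.

**Theorem 1.** *Fix any $X_1,\dots,X_n$, and suppose that $|\eta_{0i}|\le B$ for at least half of the indices. Let*
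$$
m_0=\min_{J,\Theta}\Big\{\sum_i|\eta_i-\eta_{0i}|^2+\operatorname{pen}(J,\Theta)\Big\}.
$$
*Then, with high probability, $\int(S+\operatorname{pen})\,d\Pi_n\lesssim m_0$.*

The proof uses the geometric Brascamp–Lieb inequality (Ball, 1989; for vector arguments, Barthe, 1998, and Bennett et al., 2008). Suppose that unit vectors $u_a\in\mathbb R^J$ and numbers $c_a>0$ satisfy $\sum c_au_au_a^T=I_J$. Then, for integrable $f_a\ge0$ on $\mathbb R^q$,
$$
\int_{\mathbb R^{J\times q}}\prod_af_a(\Theta^Tu_a)^{c_a}\,d\Theta\le\prod_a\Big(\int f_a\Big)^{c_a}.\tag{4.1}
$$

*Proof.* Let $\Lambda$ be the likelihood divided by the true likelihood, and let $\mathrm E_0$ denote expectation over the responses.

*Step 1: the denominator.* Let $(J^*,\Theta^*)$ attain $m_0\ge1$. For a small $c>0$, set
$$
A_0=\{J=J^*,\ \Theta-\Theta^*\in[0,1]^{J^*\times q},\ |\gamma-\gamma_0|\le cn^{-1/2}\}.
$$
By (3.3), both $\sum|\eta_i-\eta_{0i}|^2$ and $\operatorname{pen}$ are $O(m_0)$ on $A_0$. Hence $\mu(A_0)\ge e^{-Cm_0}n^{-\nu/2}$. Lemma 1(c) gives $\mathrm E_0(-\log\Lambda)\lesssim m_0$ on $A_0$. Since $\mathrm E_0(\log\Lambda)_+\le\mathrm E_0\Lambda=1$, also $\mathrm E_0(-\log\Lambda)_+\lesssim m_0$. Jensen's inequality on $A_0$, followed by Markov's inequality, shows that with high probability
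$$
\int\Lambda\,d\mu\ge e^{-Cm_0}n^{-\nu/2}.\tag{4.2}
$$

*Step 2: one cell.* Partition the parameter space into cells $A=\{J\}\times A_\Theta\times A_\gamma$. Here $A_\Theta$ is a unit grid cube, and $A_\gamma$ is the ordered part of a grid cube of side $n^{-1/2}$. By (3.3) and Lemma 1(a), there is $C_1=C_1(K)\ge1$ such that any two points of one cell satisfy
$$
\sum_i|\pi(X_i)-\pi'(X_i)|^2\le C_1J,\qquad\operatorname{pen}\le C_1\operatorname{pen}'.\tag{4.3}
$$
Choose a reference point in $A$, with values $\pi_A,\gamma_A,S_A,\operatorname{pen}_A$. Put $v_i=\pi_A(X_i)-\pi_0(X_i)$, and consider the statistic $\sum_i\{v_{iY_i}-v_i^T\pi_0(X_i)\}$.

Its mean is zero under the truth. If $S_A\ge4C_1J$, its mean under each point of $A$ is at least $S_A-(C_1JS_A)^{1/2}\ge S_A/2$. The $i$th term has range at most $\sqrt2|v_i|$. By Hoeffding's inequality, the test with threshold $S_A/4$ has both error probabilities at most $e^{-S_A/16}$, also against any mixture over $A$. The Hellinger affinity of two distributions is at most the sum of the square roots of the errors of any test. Therefore
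$$
\mathrm E_0\Big(\int_A\Lambda\,d\mu\Big)^{1/2}\le2\mu(A)^{1/2}\exp(C_1J/8-S_A/32).\tag{4.4}
$$
This also holds when $S_A<4C_1J$, because an affinity is at most one.

Now let $A$ meet the set $\{S+\operatorname{pen}>t\}$, and choose its reference point in that set. We have three lower bounds:
$$
S_A\ge t-\operatorname{pen}_A,\qquad S_A\gtrsim n\,\ell(\gamma_A-\gamma_0),\qquad S_A\ge\tfrac12\sum_i|F(\eta_i)-F(\eta_{0i})|^2-C_1J.
$$
The second follows from Lemma 1(d). The third holds for every $\Theta\in A_\Theta$, by Lemma 1(b) and (4.3).

Apply each bound to one third of $S_A/32$ in (4.4). Also use $\mu(A)\le\Pi_\gamma(A_\gamma)e^{-D\operatorname{pen}_A/C_1}$ and $J\le\operatorname{pen}_A$. Provided that $D'=D/(2C_1^2)-1$ is positive, this gives
$$
\mathrm E_0\Big(\int_A\Lambda\,d\mu\Big)^{1/2}\le2e^{-t/96}\,g(A_\gamma)\,e^{-D'J}\int_{A_\Theta}f(\Theta)\,d\Theta,\tag{4.5}
$$
where $g(A_\gamma)=\Pi_\gamma(A_\gamma)^{1/2}\sup_{\gamma\in A_\gamma}e^{-cn\ell(\gamma-\gamma_0)}$ and
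$$
f(\Theta)=\exp\Big\{-\frac1{192}\sum_i|F(\eta_i)-F(\eta_{0i})|^2-D'\sum_ih_i|\eta_i|^2-D'\operatorname{tr}(\Theta^T\Omega\Theta)\Big\}.
$$

*Step 3: integration over the coefficients.* We apply (4.1) to the decomposition (3.3). Indices with $h_i=0$ contribute factors of at most one to $f$ and are dropped. For the other indices take the vector $Z_i/\sqrt{h_i}$, the weight $h_i$ and the function
$$
f_i(y)=\exp\Big\{-\frac{|F(\sqrt{h_i}\,y)-F(\eta_{0i})|^2}{192h_i}-D'h_i|y|^2\Big\}.
$$
For each vector of an orthonormal eigenbasis of $\Omega$, take its eigenvalue as the weight and $e^{-D'|y|^2}$ as the function. The weights sum to $J$.

If $D'\ge\max(1,qC_0)$, Lemma 1(b) gives $e^{-D'|\eta|^2}\le c_0^{-q}\det\dot F(\eta)$. Substituting $\eta=\sqrt{h_i}\,y$ and then $z=F(\eta)-F(\eta_{0i})$, we obtain
$$
\int f_i\le c_0^{-q}h_i^{-q/2}\int_{\mathbb R^q}e^{-|z|^2/(192h_i)}\,dz .
$$
The right side does not depend on $h_i$. Hence $\int f\le C_2^J$, where $C_2$ depends only on $K$. Choose $D_0$ so that $D\ge D_0$ implies $D'\ge\max\{1,qC_0,\log(2C_2)\}$. Then $\sum_Je^{-D'J}\int f\le1$.

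*Step 4: summation over the cut-points.* The bounded density gives $\Pi_\gamma(A_\gamma)\lesssim n^{-\nu/2}$. The Cauchy–Schwarz inequality with weights $(1+|\gamma|)^{\nu+1}$ gives $\sum\Pi_\gamma(A_\gamma)^{1/2}\lesssim n^{\nu/4}$. Since $e^{-cn\ell(v)}\le e^{-cn|v|^2}+e^{-cn}$,
$$
\sum_{A_\gamma}g(A_\gamma)\lesssim n^{-\nu/4}+n^{\nu/4}e^{-cn}\lesssim n^{-\nu/4}.
$$
A probability is at most its square root, and the square root is subadditive. If $\mathcal A$ is the event (4.2), summing (4.5) therefore yields
$$
\mathrm E_0\big[1_{\mathcal A}\,\Pi_n(S+\operatorname{pen}>t)\big]\le\min\{1,\ Ce^{Cm_0-t/96}\}.
$$
Integrate over $t>0$ and apply Markov's inequality. ∎

### 4.2 Comparison of Empirical and Population Norms

From now on, $G$ satisfies one of the following conditions for some $L\ge1$.

**(D1)** $\|X\|_1\le L$ almost surely.

**(D2)** $\mathrm E\|X\|_1^2\le L^2$, and $(\mathrm E|\langle X,\beta\rangle|^p)^{1/p}\le Lp\|\beta\|_G$ for all $p\ge2$ and all bounded $\beta$.

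Condition (D1) is the assumption of Li and Ghosal (2018). Every Gaussian random element of $L_1[0,1]$ satisfies (D2) for some $L$, by Fernique's theorem.

Let $\bar X=X1\{\|X\|_1\le M\}$, where $M\ge L$ is a large constant. By Markov's inequality, at least half of the $X_i$ satisfy $\|X_i\|_1\le M$ with high probability. Moreover, for all bounded $\beta$,
$$
\mathrm E\,\ell(\langle X,\beta\rangle)\lesssim\mathrm E\,\ell(\langle\bar X,\beta\rangle),\qquad\|\beta\|_G^2\lesssim\mathrm E\langle\bar X,\beta\rangle^2.\tag{4.6}
$$
This is trivial under (D1). Under (D2), the Paley–Zygmund inequality gives $\mathrm P(\langle X,\beta\rangle^2\ge\|\beta\|_G^2/2)\ge2c$ for some $c=c(L)>0$. Taking $M$ with $L^2/M^2\le c$, we get
$$
\mathrm P\big(\langle\bar X,\beta\rangle^2\ge\|\beta\|_G^2/2\big)\ge c.\tag{4.7}
$$
This implies (4.6), since $\mathrm E\,\ell(\langle X,\beta\rangle)\le\min(1,\|\beta\|_G^2)$.

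The next lemma is a version of the optimistic bounds of Srebro, Sridharan and Tewari (2010). The weights in $\|\cdot\|_*$ remove their logarithmic factors.

**Lemma 2.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. with $\|\xi\|_1\le1$, and let $\ell_+(t)=\ell(t_+)$. With high probability the following holds for all $\beta\in\mathcal V$. Each of $n\mathrm E\,\ell_+(\langle\xi,\beta\rangle)$ and $\sum_i\ell_+(\langle\xi_i,\beta\rangle)$ is at most $C$ times the other, plus $C(1+\|\beta\|_*^2)$.*

*Proof.* For an integer $r\ge0$ and an integer array $z$ on the levels $l\le l_n$, put $\beta^{r,z}=c2^{-r}\sum l^{-2}z_{lj}\zeta_{lj}$. Let $U_{r,z}$ be the number of indices with $\langle\xi_i,\beta^{r,z}\rangle>\frac342^{-r}$.

A binomial variable $U$ satisfies $\mathrm Ee^U\le e^{2\mathrm EU}$ and $\mathrm Ee^{-U}\le e^{-\mathrm EU/2}$. So, except with probability $2e^{-x}$,
$$
U\le2\mathrm EU+x,\qquad\mathrm EU\le2U+2x.\tag{4.8}
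$$
Take $x_{r,z}=x_0+r+2\sum l|z_{lj}|$. We have $\sum_ze^{-2\sum l|z_{lj}|}\le\prod_{l\ge1}(1+3e^{-2l})^{N_l}<\infty$. Thus, for a large constant $x_0$, (4.8) holds with high probability for all $(r,z)$ simultaneously.

Given $\beta$, obtain $z(r)$ by rounding $2^rl^2b_{lj}/c$ toward zero. For small $c$, (3.1) gives $\|\beta-\beta^{r,z(r)}\|_\infty\le2^{-r}/4$. Hence $U_{r,z(r)}$ lies between the number of indices with $\langle\xi_i,\beta\rangle>2^{-r}$ and the number with $\langle\xi_i,\beta\rangle>2^{-r-1}$. It follows that
$$
\sum_r4^{-r}U_{r,z(r)}\asymp\sum_i\ell_+(\langle\xi_i,\beta\rangle),
$$
and the same holds for the expectations. Finally, $\sum_r4^{-r}\lfloor2^ru\rfloor\le2u^2$ for $u\ge0$, so
$$
\sum_r4^{-r}x_{r,z(r)}\lesssim1+\sum l^5b_{lj}^2\le1+\|\beta\|_*^2 .
$$
Multiply (4.8) by $4^{-r}$ and sum over $r$. ∎

**Lemma 3.** *Suppose that $\|\beta_0\|_\infty\le B$. With high probability, for all $\beta\in\mathcal V$,*
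$$
n\mathrm E_X\ell(\langle X,\beta\rangle)\lesssim\sum_i\ell(\langle\bar X_i,\beta\rangle)+1+\|\beta\|_*^2,\tag{4.9}
$$
$$
\sum_i(1+|\eta_{0i}|^2)\langle X_i,\beta\rangle^2\ \lesssim\ n\|\beta\|_G^2+\|\beta\|_*^2\ \lesssim\ \|\beta\|_n^2.\tag{4.10}
$$

*Proof.* Apply Lemma 2 to $\xi=\bar X/M$ and to $\pm\beta$. Together with (4.6), this gives (4.9). When $\|\beta\|_*=1$, the variable $\langle\bar X,\beta\rangle$ is bounded by a constant, so $\ell$ may be replaced by the square. Homogeneity and (4.6) then give the second inequality in (4.10). Under (D1) the same argument gives the first, because the $\eta_{0i}$ are bounded.

It remains to prove the first inequality under (D2). Let $f_1,\dots,f_N$ be a basis of $\mathcal V$ that is orthonormal for $n\|\cdot\|_G^2+\|\cdot\|_*^2$. Put $y_i=(\langle X_i,f_a\rangle)_{a\le N}$ and $T_i=(1+|\eta_{0i}|^2)y_iy_i^T$. We must bound the operator norm of $\sum T_i$. For independent positive semidefinite $N\times N$ matrices, Tropp (2016) gives
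$$
\mathrm E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathrm ET_i\Big\|+C\log(2N)\,\mathrm E\max_i\|T_i\|.\tag{4.11}
$$
By (D2) and the Cauchy–Schwarz inequality, $\mathrm E(1+|\eta_{01}|^2)\langle X_1,\beta\rangle^2\lesssim\|\beta\|_G^2$. So the first term is bounded.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\|\cdot\|_G^2$ relative to $\|\cdot\|_*^2$ on $\mathcal V$. The levels $l\le l_n/2$ span $N'\lesssim\sqrt n$ dimensions. By Ky Fan's principle and (3.1) with $p=1$,
$$
\mathrm E|y_1|^2=\sum_a\frac{\lambda_a}{1+n\lambda_a}\le\frac{N'}n+\sum_{l>l_n/2}l^{-6}\sum_j\|\zeta_{lj}\|_G^2\lesssim(\log n)^{-5}.
$$
Take $p=1+\log n$. Hölder's and Minkowski's inequalities, with (D2), give
$$
\mathrm E\max_i\|T_i\|\le n^{1/p}\,\big\|1+|\eta_{01}|^2\big\|_{L_{2p}}\big\||y_1|^2\big\|_{L_{2p}}\lesssim p^4\,\mathrm E|y_1|^2\lesssim(\log n)^{-1}.
$$
Thus (4.11) is bounded, and Markov's inequality finishes the proof. ∎

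### 4.3 The Three Multinomial Models

Let $\mathcal B=\mathcal H_\alpha$ with $\alpha>0$, or $\mathcal B=\mathcal S_\alpha$ with $\alpha\ge1$. With $r_n(G)$ as in (1.1), define
$$
\epsilon_n=\begin{cases}r_n(G),&\alpha>1/2,\\ r_n(G)+n^{-\alpha}\log^4n,&\alpha\le1/2.\end{cases}
$$

**Theorem 2.** *Let the prior be (3.4), let $G$ satisfy (D1) or (D2), and let each component of $\beta_0$ lie in $R\mathcal B$. In each of the three models, with high probability,*
$$
\int d^2(\pi,\pi_0)\,d\Pi_n\lesssim\epsilon_n^2 .
$$
*In particular, $\Pi_n\{d(\pi,\pi_0)\ge M_n\epsilon_n\}\to0$ in probability whenever $M_n\to\infty$, uniformly over such $G$ and $\beta_0$. In the ordered model the last statement also holds with $d$ replaced by $|\gamma-\gamma_0|$ or by $\mathrm E_X|\langle X,\beta-\beta_0\rangle|$.*

*Proof.* Put $m=n\epsilon_n^2\ge1$. Let $\bar\alpha=\alpha$ for Hölder balls and $\bar\alpha=\alpha-1/2$ for Sobolev balls. By (3.1), truncating an element of $\mathcal B$ at level $l$ changes it by $O(2^{-l\bar\alpha})$ in the supremum norm. Hence $r_n(G)\lesssim n^{-\bar\alpha/(2\bar\alpha+1)}$, and so $m\log n=o(n)$.

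Let $\tilde\beta$ denote the truncation of $\beta$ at level $l_n$. On $\mathcal B$, the quantity $\|\tilde\beta\|_*^2$ is bounded if $\alpha>1/2$, and is $O(n^{1-2\alpha}\log^7n)$ otherwise. Thus
$$
\sup_{\beta\in\mathcal B}\big\{\|\tilde\beta\|_*^2+n\|\beta-\tilde\beta\|_\infty^2\big\}\lesssim m.\tag{4.12}
$$
We work on the event of high probability on which Lemma 3 holds, $\sum\|X_i\|_1^2\lesssim n$, and $\|X_i\|_1\le M$ for at least half of the indices.

*Step 1: the empirical widths.* By (1.1), there is a subspace $U\subset L_2(G)$ of dimension at most $m$ that approximates every $\langle\cdot,\beta\rangle$, $\beta\in\mathcal B$, with squared error at most $2m/n$. Embed $\mathcal V$ in the Hilbert space $L_2(G)\oplus(\mathcal V,\|\cdot\|_*)$ by $\iota\beta=(\sqrt n\langle\cdot,\beta\rangle,\beta)$. For $\beta\in\mathcal B\cap\mathcal V$, the squared distance from $\iota\beta$ to $U\oplus\{0\}$ is $O(m)$, by (4.12).

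Projecting $U\oplus\{0\}$ orthogonally onto $\iota\mathcal V$ increases neither this distance nor the dimension. Since $\|\beta\|_n\lesssim\|\iota\beta\|$ by (4.10), we conclude that $\widehat W_J^2(\mathcal B)\le C_3m$ for $m\le J\le N$, for some constant $C_3\ge1$.

*Step 2: the oracle bound.* Let $J$ be the smallest integer that is at least $C_3m$ and has the parity assigned to $\mathcal B$. If this exceeds $N$, take $J=N$. By (3.2), or because $V_N=\mathcal V$, there is $\beta^*\in V_J^q$ with $\|\beta^*-\tilde\beta_0\|_n^2\lesssim m$. With $\eta_i^*=\langle X_i,\beta^*\rangle$, (4.12) gives
$$
\sum_i|\eta_i^*-\eta_{0i}|^2+\|\beta^*\|_*^2\lesssim m .
$$
Applying (4.10) to each $\psi_j$ gives
$$
\sum_ih_i|\eta_{0i}|^2=\sum_{j\le J}\sum_i|\eta_{0i}|^2\langle X_i,\psi_j\rangle^2\lesssim J\lesssim m .
$$
Since $h_i\le1$, it follows that $\sum h_i|\eta_i^*|^2\lesssim m$. Hence $m_0\lesssim m$, and Theorem 1 shows that with high probability
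$$
\int(S+\operatorname{pen})\,d\Pi_n\lesssim m.\tag{4.13}
$$

*Step 3: a new covariate.* Lemma 1(d), applied to the indices with $\|X_i\|_1\le M$, gives
$$
\sum_i\ell(\langle\bar X_i,\beta-\beta_0\rangle)+n\,\ell(\gamma-\gamma_0)\lesssim S.
$$
Apply (4.9) to the components of $\beta-\tilde\beta_0$. Using (4.12) and $\ell(u+v)\le2\ell(u)+2\ell(v)$, we obtain for every parameter value
$$
n\mathrm E_X\ell(\langle X,\beta-\beta_0\rangle)+n\,\ell(\gamma-\gamma_0)\lesssim S+\operatorname{pen}+m.\tag{4.14}
$$
The link is bounded and Lipschitz, so the left side is at least a constant times $nd^2(\pi,\pi_0)$. Together with (4.13) and $\epsilon_n\to0$, this proves the assertions about $d$ and $\gamma$.

*Step 4: the linear predictor in the ordered model.* By the Cauchy–Schwarz inequality,
$$
\mathrm E_X|\langle X,\beta-\beta_0\rangle|\le(1+\|\beta-\beta_0\|_G)\{\mathrm E_X\ell(\langle X,\beta-\beta_0\rangle)\}^{1/2}.
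$$
It therefore suffices to show that $\|\beta\|_G$ is bounded in posterior probability. Under (D2) this follows from (4.7), (4.13) and (4.14).

Under (D1), put $\sigma_i=1$ if $Y_i=1$ and $\sigma_i=-1$ otherwise. The $i$th likelihood factor is at most $\Phi(-\sigma_i\eta_i)\le\exp\{-(\sigma_i\eta_i)_+^2/2\}$. The true class probabilities are bounded below. So Lemma 2 for $\xi_i=\sigma_iX_i/L$ and homogeneity give, with high probability,
$$
\sum_i(\sigma_i\eta_i)_+^2\ge cn\|\beta\|_G^2-C\|\beta\|_*^2\qquad\text{for all }\beta\in\mathcal V .
$$
The true likelihood is at least $e^{-Cn}$. Hence $\Lambda\le\exp(Cn-cn\|\beta\|_G^2)$ on the set $\{\operatorname{pen}\le C'm\}$, for any fixed $C'$. On this set $J\lesssim m$ and $|\Theta|^2=\|\beta\|_n^2\lesssim nm$, so its $\mu$-measure is at most $e^{Cm\log n}\le e^{Cn}$.

By (4.2), the posterior probability of $\{\operatorname{pen}\le C'm,\ \|\beta\|_G>C''\}$ is at most $e^{-n}$ for a large constant $C''$. By (4.13), that of $\{\operatorname{pen}>C'm\}$ is $O(1/C')$. ∎

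**Remark 1.** By Jensen's inequality, the posterior mean $\bar\pi$ satisfies $d(\bar\pi,\pi_0)=O_P(\epsilon_n)$. The misclassification probability of the rule $\arg\max_k\bar\pi_k$ exceeds that of the oracle rule by at most $\sqrt2\,d(\bar\pi,\pi_0)$. The optimality claims below concern $d$.

## 5. Minimax Lower Bounds

### 5.1 A Given Covariate Distribution

We need many points of $\mathcal B$ that are well separated in $\|\cdot\|_G$ and yet close to the origin.

**Lemma 4.** *Let $A$ be a positive semidefinite matrix of any order, and put $\|x\|_A^2=x^TAx$. Let $\mathcal C$ be the cube $\{\max_i|x_i|\le1\}$ or the Euclidean unit ball, and let $W_J$ be its Kolmogorov widths for $\|\cdot\|_A$. Suppose that $\tau=\min_{J\ge0}(J+W_J^2)\ge3$. Then, for some integer $k\ge\tau/6$, the set $\mathcal C$ contains $2^k$ points that satisfy $\|x\|_A^2\le6k$ and have mutual $\|\cdot\|_A$-distances at least $\sqrt k/24$.*

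*Proof.* For the ball, $W_J^2=\lambda_{J+1}$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $A$, followed by zeros. Let $k$ be the largest integer with $\lambda_k\ge k$. Then $\tau\le2k+1$, and $\mathcal C$ contains a $k$-dimensional $\|\cdot\|_A$-ball of radius $\sqrt k$. A maximal $\sqrt k/2$-separated subset of that ball has at least $2^k$ points.

Now let $\mathcal C$ be the cube. Coordinates with $A_{ii}=0$ play no role and are discarded.

*Step 1: weights.* Put $\kappa(t)=\min\{1,(t-1)_+\}$ and $\Psi(t)=\int_0^t\kappa(s)s^{-1}ds$. For a vector $w$ with positive entries, let $T=\operatorname{diag}(w)^{-1/2}A\operatorname{diag}(w)^{-1/2}$. The $C^1$ function $\sum w_i+\operatorname{tr}\Psi(T)$ tends to infinity if some $w_i$ tends to $0$ or $\infty$, so it has a minimizer. Since $w_i\,\partial\operatorname{tr}\Psi(T)/\partial w_i=-\kappa(T)_{ii}$, the minimizer satisfies
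$$
w_i=\kappa(T)_{ii}\quad\text{for all }i.\tag{5.1}
$$
Let $T=\sum t_au_au_a^T$ be a spectral decomposition. Put $\kappa_a=\kappa(t_a)$ and $m=\sum w_i=\sum\kappa_a$. In the coordinates $y_i=\sqrt{w_i}\,x_i$ we have $\|x\|_A^2=y^TTy$. The cube becomes the box $\mathcal R=\prod[-\sqrt{w_i},\sqrt{w_i}]$, on which $|y|^2\le m$.

Let $I_1=\{a:1<t_a<2\}$, $I_2=\{a:t_a\ge2\}$ and $k_2=|I_2|\le m$. Projection onto $E_2=\operatorname{span}\{u_a:a\in I_2\}$ shows that $W_{k_2}^2\le2m$. Thus $\tau\le3m$, and $k=\lfloor m\rfloor$ satisfies $k\ge m/2\ge\tau/6$. Put $k_1=k-k_2$, so that $\sum_{a\in I_1}\kappa_a\ge k_1$.

*Step 2: a projection of large volume.* Let $\Gamma$ have as its columns the $u_a$, $a\in I_2$, followed by $k_1$ independent $\mathrm N(0,\sum_{a\in I_1}\kappa_au_au_a^T)$ vectors. It has rank $k$ almost surely. Let $U$ be the orthogonal matrix with columns $u_a$. For a set $P$ of $k$ rows, let $\Gamma_P$ be the corresponding square submatrix, and define
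$$
v_P=\sum_{I\subset I_1,\ |I|=k_1}\Big(\prod_{a\in I}\kappa_a\Big)\det(U_{P,\,I_2\cup I})^2 .
$$
The maximal minors of a standard normal matrix with $k_1$ columns are orthogonal in $L_2$ and have second moment $k_1!$. Hence $\mathrm E\det(\Gamma_P)^2=k_1!\,v_P$.

The determinant is linear in each normal column, and the $L_1$-norm of a centered normal variable is at least half its $L_2$-norm. Applying this column by column, with Minkowski's integral inequality, gives
$$
\mathrm E|\det\Gamma_P|\ge2^{-k_1}(k_1!\,v_P)^{1/2}.
$$
By the Cauchy–Binet formula, Hadamard's inequality and (5.1),
$$
v_P\le\det\kappa(T)_{PP}\le\prod_{i\in P}w_i,\qquad\sum_Pv_P=e_{k_1},
$$
where $e_j$ is the $j$th elementary symmetric polynomial of $(\kappa_a)_{a\in I_1}$. Since $\kappa_a\le1$, we have $je_j\ge(k_1-j+1)e_{j-1}$. Therefore $e_{k_1}\ge1$.

The determinant formula for the volume of a linear image of a box now yields
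$$
\mathrm E\operatorname{vol}(\Gamma^T\mathcal R)=2^k\sum_P\mathrm E|\det\Gamma_P|\prod_{i\in P}\sqrt{w_i}\ \ge\ \sqrt{k_1!}\;e_{k_1}\ \ge\ (k_1!\,e_{k_1})^{1/2}\ \ge\ \mathrm E\det(\Gamma^T\Gamma)^{1/2}.
$$
Let $E$ be the column space of $\Gamma$, and let $\mathcal Z$ be the orthogonal projection of $\mathcal R$ onto $E$. Then $\operatorname{vol}(\Gamma^T\mathcal R)=\det(\Gamma^T\Gamma)^{1/2}\operatorname{vol}(\mathcal Z)$. We can therefore fix a realization with $\dim E=k$ and $\operatorname{vol}(\mathcal Z)\ge1$. It satisfies $E\supset E_2$.

*Step 3: localization.* For $z\in E$, write $z=z_2+z_1$ with $z_2\in E_2$ and $z_1\perp E_2$. Put $\|z\|_E^2=z_2^TTz_2+|z_1|^2\ge|z|^2$. The vector $z_1$ lies in the span of the $u_a$, $a\in I_1$. Hence, if $z$ is the projection of $y$ onto $E$,
$$
\|z\|_E^2\le y^TTy\le\|z\|_E^2+2|y|^2.\tag{5.2}
$$
Both $\mathcal Z$ and $\mathcal E=\{z\in E:\|z\|_E^2\le m\}$ lie in the Euclidean ball of radius $\sqrt{2k}$. So $\operatorname{vol}(\mathcal Z+\mathcal E)\le12^k$. Both sets are convex and symmetric, and the Brunn–Minkowski inequality shows that $\operatorname{vol}\{\mathcal Z\cap(z+\mathcal E)\}$ is largest at $z=0$. Integrating over $z$ gives
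$$
\operatorname{vol}(\mathcal E)\le\operatorname{vol}(\mathcal Z)\operatorname{vol}(\mathcal E)\le12^k\operatorname{vol}(\mathcal Z\cap\mathcal E).
$$
A maximal subset of $\mathcal Z\cap\mathcal E$ that is $\sqrt m/24$-separated for $\|\cdot\|_E$ therefore has at least $2^k$ points. Lift these points to $\mathcal R$. By (5.2), the lifts remain separated and satisfy $y^TTy\le3m\le6k$. ∎

**Theorem 3.** *Let $\mathcal B$ and $G$ be as in Theorem 2, and suppose that $\sup_{\beta\in\mathcal B}\|\beta\|_G\ge n^{-1/2}$. There is $c>0$, not depending on $n$ or $G$, such that in each of the three models*
$$
\inf_{\hat\pi}\ \sup_{\beta_0\in(R\mathcal B)^q}\mathrm P\{d(\hat\pi,\pi_0)\ge c\,r_n(G)\}\ge1/4 .
$$
*The estimator $\hat\pi$ may use $G$, $\mathcal B$, $R$ and $\gamma_0$.*

For a fixed design, the additional hypothesis holds for all large $n$ unless $X=0$ almost surely.

*Proof.* We vary the first component of $\beta_0$ over $R\mathcal B$ and set the others to zero. By Lemma 1(d) and (4.6), two such parameters satisfy $d(\pi,\pi')\gtrsim\|\beta-\beta'\|_G$. By Lemma 1(c), the divergence between the laws of the samples is at most $Cn\|\beta-\beta'\|_G^2$.

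Truncate $\mathcal B$ at a level high enough that the remainder has $\|\cdot\|_G$-norm at most $n^{-1/2}$. After the coordinates are rescaled, the truncated set is a cube or a Euclidean ball. Let $A$ represent the form $n\|\cdot\|_G^2$ in these coordinates, and let $\tau$ be as in Lemma 4. Then $\sqrt n\,W_J(G)\le W_J+1$, so $nr_n^2(G)\le2\tau+3$.

Suppose that $\tau\ge24$. Multiply the $2^k$ points of Lemma 4 by a small constant $a\le R$. The resulting probability functions are separated in $d$ by a multiple of $a\sqrt{k/n}\gtrsim a\,r_n(G)$. Each sample law has divergence at most $Ca^2k$ from the law with $\beta=0$. By Fano's inequality, every rule for identifying the point has maximal error probability at least
$$
1-\frac{Ca^2k+\log2}{k\log2}.
$$
Since $k\ge4$, this exceeds $1/4$ for small $a$.

If $\tau<24$, then $r_n(G)\lesssim n^{-1/2}$. Choose $\beta\in\mathcal B$ with $\|\beta\|_G=n^{-1/2}/2$, and apply Le Cam's two-point bound to $0$ and $a\beta$. ∎

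Theorems 2 and 3 show that, for $\alpha>1/2$, the posterior attains the minimax rate at each design.

### 5.2 Smoothness Below One Half

For rougher functions, not knowing the design has a cost. Dudley et al. (1994) found a qualitative phenomenon of this kind in learning theory.

**Theorem 4.** *Let $\mathcal B=\mathcal H_\alpha$, let $s\ge1$ be an integer, and put $a_n=(ns^2)^{-\alpha}$. There is a finite family of designs with $\|X\|_1\le1$ and $r_n^2(G)\lesssim a_n^2/s+1/n$ that has the following property. In each of the three models, for every estimator $\hat\pi$, some $G$ in the family and some $\beta_0\in(R\mathcal B)^q$ satisfy*
$$
\mathrm P\{d(\hat\pi,\pi_0)\ge ca_n\}\ge1/16 .
$$
*The constants do not depend on $n$ or $s$.*

*Proof.* Let $l$ be the first level with $N_l\ge2ns^2$, so that $2^{-l\alpha}\asymp a_n$. For $v\in\{-1,1\}^{N_l}$, let $G_v$ be the law of
$$
X=c_1\sigma\,\frac{2^l}s\sum_{r=1}^sv_{I_r}\zeta_{lI_r}.
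$$
Here $\sigma$ is a uniform random sign, the $I_r$ are uniform on $\{1,\dots,N_l\}$, and all are independent. By (3.1), $\|X\|_1\le1$ for a small constant $c_1$. We have $\langle X,\beta\rangle=c_1\sigma s^{-1}\sum_rv_{I_r}b_{lI_r}$. Given $v$, the sign $\sigma$ is a function of $X$. Approximation by multiples of $\sigma$ gives $W_1^2(G_v)\le c_1^22^{-2l\alpha}/s$, which proves the bound on $r_n(G_v)$.

Pair $G_v$ with the parameter whose first component is $R2^{-l\alpha}\sum_jv_j\zeta_{lj}$ and whose other components vanish. Then $\pi_0(X)=p^\sigma$, where $p^+$ and $p^-$ do not depend on $v$, and $\Delta=|p^+-p^-|\asymp a_n$. We may project $\hat\pi(x)$ onto the segment joining $p^+$ and $p^-$. This does not increase the loss, and it ensures that $d\le\Delta$.

Let $v$ be uniformly distributed. With probability at least $1-ns^2/N_l\ge1/2$, the indices of a new curve avoid all indices in the sample. On this event, reverse the sign $\sigma$ of the new curve and the entries of $v$ at its indices. This preserves the joint law, the sample and the new curve, but interchanges $p^+$ and $p^-$ as the value of $\pi_0(X)$. Hence the average of $\mathrm Ed^2(\hat\pi,\pi_0)$ over $v$ is at least $\Delta^2/8$. Since $d\le\Delta$, some $v$ has $\mathrm P(d\ge\Delta/4)\ge1/16$. ∎

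Let $\alpha<1/2$. With $s\asymp n^{(1-2\alpha)/(1+4\alpha)}$, these designs have $r_n(G)\asymp n^{-1/2}$, while the error is at least of the larger order $n^{-3\alpha/(1+4\alpha)}$. Also, for any $\Delta_n=o(n^{-\alpha})$, letting $s\to\infty$ slowly enough gives $a_n/\{r_n(G)+\Delta_n\}\to\infty$. So the threshold $1/2$ in Theorem 2 cannot be lowered, and the extra term cannot be replaced by $o(n^{-\alpha})$.

### 5.3 Priors with a Fixed Basis

The priors of Li and Ghosal (2018) use bases that do not depend on the covariates, and they satisfy $\Pi(J>j)\lesssim e^{-cj}$. Their bases of sizes up to $j$ together span at most $j^\lambda$ dimensions, where $\lambda=1$ for nested bases and $\lambda=2$ in general. No such prior satisfies Theorem 2.

**Proposition 1.** *Let $K=2$ and $\mathcal B=\mathcal H_\alpha$, and consider a prior with these properties. There are designs $G_n$ with $\|X\|_2=1$ and $r_n(G_n)=n^{-1/2}$, and functions $\beta_{0,n}\in\mathcal H_\alpha$, for which the posterior probability of*
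$$
\{d(\pi,\pi_0)\ge cn^{-\lambda\alpha/(2\lambda\alpha+1)}\}
$$
*tends to one in probability.*

*Proof.* Put $j=\lceil n^{1/(2\lambda\alpha+1)}\rceil$, and choose a level with $2j^\lambda\le N_l\lesssim j^\lambda$. Averaging over signs shows that some $\beta=2^{-l\alpha}\sum_r\pm\zeta_{lr}$ has $L_2$-distance of order $j^{-\lambda\alpha}$ from the span of the first $j$ bases. Let $X$ be identically equal to the normalized residual, so that $W_1(G_n)=0$. Put $\beta_{0,n}=a\beta$ for a small constant $a$.

Then $\eta_0\asymp aj^{-\lambda\alpha}$, whereas $\eta=0$ whenever $J\le j$. At $\eta=0$, the mean and variance of $\log\Lambda$ are $O(n\eta_0^2)=O(a^2j)$. So $\int\Lambda\,d\Pi\ge e^{-Ca^2j}$ with probability tending to one. On the other hand, $\mathrm E_0\int_{J>j}\Lambda\,d\Pi\lesssim e^{-cj}$. For small $a$ the posterior therefore concentrates on $\{J\le j\}$, where $d\gtrsim\eta_0$. ∎

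## 6. Examples

### 6.1 Hölder Balls and Integrability of the Covariate

**Proposition 2.** *Let $\mathcal B=\mathcal H_\alpha$, $1\le p\le2$ and $a=\alpha+1-1/p$. If $\mathrm E\|X\|_p^2\le L^2$, then $r_n(G)\lesssim n^{-a/(2a+1)}$. For each $n$, some design with $\|X\|_p\le1$ attains this order.*

*Proof.* The contribution of level $l$ to $\langle X,\beta\rangle$ is $2^{-l\alpha}\theta^Tx$, where $\|\theta\|_{\ell_\infty}\le1$ and $x_j=\langle X,\zeta_{lj}\rangle$. Given an integer $k\ge1$, put $t=(k/N_l)^{1/p}$. Write $x=x'+x''$, where $x'$ keeps the entries of modulus above $t\|x\|_{\ell_p}$. Then
$$
\|x'\|_{\ell_1}\le t^{1-p}\|x\|_{\ell_p},\qquad|x''|\le t^{1-p/2}\|x\|_{\ell_p}.
$$
The first $k-1$ uncentered principal components of $x''$ approximate $\theta^Tx''$ with mean squared error at most $N_l\,\mathrm E|x''|^2/k$. By (3.1), level $l$ is therefore approximated in dimension $k-1$ with error at most a constant times
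$$
2^{-l\alpha}\,2^{-l(1-1/p)}\,t^{1-p}\asymp2^{-l\alpha}k^{-(1-1/p)}.
$$
Keep the levels $l\le l_0$ in full, and use $k=\lceil2^{l_0}(l-l_0)^{-2}\rceil$ for $l>l_0$. The total dimension is $O(2^{l_0})$ and the total error is $O(2^{-l_0a})$. Hence $W_J(G)\lesssim J^{-a}$, which gives the upper bound.

For sharpness, take $X=c2^{l/p}\zeta_{lI}$ with $I$ uniform. The predictors include all functions of $I$ with values $\pm c2^{-la}$. Averaging over signs gives $W_J^2(G)\ge c^22^{-2la}(1-J/N_l)$. Now take $2^l\asymp n^{1/(2a+1)}$. ∎

With $p=1$, Theorem 2 gives the rate $n^{-\alpha/(2\alpha+1)}$, without a logarithmic factor, for every $\alpha>0$. By Theorem 3 this is the exact worst case under (D1). Any $p>1$ improves the power of $n$. For $p=2$ and $\alpha>1/2$ the rate is $n^{-(2\alpha+1)/(4\alpha+4)}$, an exponent that Crambes, Kneip and Sarda (2009) obtained in the linear model.

### 6.2 Sobolev Balls

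For $\mathcal B=\mathcal S_\alpha$, let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\|\cdot\|_G^2$ relative to the squared Sobolev norm. Then
$$
r_n^2(G)=\min_{J\ge1}(s_{J+1}+J/n).
$$
If $s_j\asymp j^{-2r}$, this gives the rate $n^{-r/(2r+1)}$ of Cai and Yuan (2012). Theorems 2 and 3 apply however the $s_j$ decay, and the prior uses neither these eigenvalues nor $\alpha$.

### 6.3 Smooth Covariates

The multinomial simulations of Li and Ghosal (2018) use a Gaussian process with mean $\sin t$ and a squared exponential covariance. This design violates (D1) but satisfies (D2). Its second-moment kernel is analytic, so its eigenvalues $\lambda_j$ decay at least geometrically. Since $\mathcal B$ is bounded in $L_2$, we have $W_J^2(G)\lesssim\lambda_{J+1}$. For every $\alpha>1/2$, the posterior therefore contracts at least at the rate $(\log n/n)^{1/2}$. If the curves lie in a fixed finite-dimensional space, the same prior gives the rate $n^{-1/2}$ for these values of $\alpha$.
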